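\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{One hidden neuron can break the hyperribbon: sharp power laws in the information geometry of partially recorded spiking networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The model manifolds of many biological models are hyperribbons, with widths that fall off roughly geometrically. Such a hierarchy has been reported for Gaussian approximations of spiking networks, but experiments observe only part of a circuit. We determine how much hierarchy is guaranteed under partial observation. We consider nonlinear Hawkes networks with $d\ge2$ tuned parameters, bounded total synaptic strength onto each neuron, and an absolute refractory period in each presynaptic neuron. For every parameter-independent recording of the spikes, the eigenvalues of the symmetrized Kullback--Leibler (isKL) embedding, taken per neuron and per unit time, are $O(k^{-(d+3)/2d})$, uniformly in the network size $N$ and the trial length. This exponent is optimal. An explicit feedforward network has a spectrum that decays at least stretched-exponentially when it is fully recorded. When a single neuron is hidden, its spectrum follows the power law over a range that grows with $N$, even if that neuron's synapses have strength only $N^{-1/2}$. Three parameters is critical. At fixed trial length, and among recordings whose leading eigenvalue stays bounded away from zero, the largest participation ratio is of order $1$ for $d=2$, $\log^2N$ for $d=3$, and $N^{(d-3)/2}$ for $d\ge4$. For $d\ge3$, the large-network limit can fail to have any isometric Minkowski embedding of finite total squared width.
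\end{abstract}

\maketitle

\section{Introduction}

A neural circuit can emit a combinatorially large number of spike patterns, and each setting of its parameters assigns probabilities to these patterns. As the parameters vary, the distributions trace out a model manifold. If this manifold has only a few long directions, then a few coordinates summarize everything that tuning the circuit can accomplish. Many models in physics and biology have this shape. They are ``hyperribbons,'' whose successive widths shrink by a roughly constant factor \cite{Transtrum,Review}.

For least-squares models, the hierarchy has been derived from the analyticity of the predictions \cite{Chebyshev}, and it has been analyzed for the training trajectories of linear models \cite{Mao}. It can be lost in least-squares fits of oscillatory or chaotic time series, where parameter sensitivities diverge \cite{Francis}. Probabilistic models are studied through intensive embeddings in Minkowski-like spaces. The isKL embedding of Teoh \emph{et al.}\ \cite{Teoh} is finite-dimensional for exponential families. Beyond such special cases, the evidence for a hierarchy has been largely numerical \cite{Review}.

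Crosser and Brinkman \cite{CB} brought this method to spiking networks. They reduced a nonlinear Hawkes process to a stationary three-population Gaussian model and varied its membrane and synaptic timescales. They found hierarchical eigenvalues and a participation ratio between about 6 and 8. That reduced model has at most 18 coordinates by construction, and they left open whether the embedding keeps its properties for the full path distribution. Any application to data raises a second issue: recordings miss neurons, and hidden neurons are known to distort inferred interactions \cite{Hidden}. Since coarse-graining contracts the Fisher metric and is a source of sloppiness \cite{Machta}, one might expect hiding neurons to make the manifold simpler.

In this work we show that it can do the opposite, and we find the exact worst case. Within the class of networks defined below, every recording obeys a power-law bound on its isKL spectrum, with no assumption of stability, stationarity or mean-field behavior. One hidden neuron is enough to attain the bound. The reason is that a model with the wrong parameters can improve its fit by postulating spikes of the hidden neuron. This becomes worthwhile abruptly, which puts a crease in the divergence.

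The closest mathematical precedent concerns multidimensional scaling (MDS) of metric spaces \cite{KST,LM}. Ma and Stepanov \cite{MS} showed that the MDS operator of an odd-dimensional real projective space of dimension at least three is not trace class. There the squared distance has a crease at the cut locus, and the spectrum is computed from symmetry. Here the crease comes from a latent variable, and we must control it at finite network size. Our approximation step uses the piecewise-polynomial method of Birman and Solomyak \cite{BS}; see also Ref.~\cite{KM} on widths of convex functions.

Sec.~\ref{sec:models} defines the networks and recordings, and Sec.~\ref{sec:iskl} sets up the embedding outside exponential families. We state the results in Sec.~\ref{sec:results} and discuss them in Sec.~\ref{sec:discussion}. The appendices contain the proofs.

\section{Models}\label{sec:models}

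\subsection{Nonlinear Hawkes process}

Write $a=\tau_m^{-1}$ and $b=\tau_s^{-1}$ for the inverse membrane and synaptic timescales. The $N$ membrane potentials obey
\[
\dot V_i=-a(V_i-\varepsilon_i)+I_i+b\Big(\mu_i+\sum_jw_{ij}\dot n_j\Big),
\]
where $\dot n_j$ is the spike train of neuron $j$ and any self-coupling is included in $w_{ii}$. The network starts at rest with no earlier spikes, so
\begin{equation}\label{eq:V}
V_i(t)=\varepsilon_i+\frac{I_i+b\mu_i}{a}+b\sum_jw_{ij}X_a^{s_j}(t),\qquad
X_a^{s}(t)=\sum_{\sigma\in s,\ \sigma<t}e^{-a(t-\sigma)},
\end{equation}
where $s_j$ is the set of spike times of neuron $j$. Neuron $i$ fires with intensity $\phi(V_i(t))$, except during a fixed dead time $\tau_i\ge0$ after each of its own spikes. This is the model of Ref.~\cite{CB}, with dead times added and the drive $\mu_i$ allowed to differ between neurons.

The tuned parameters are $\theta=(a,b,\theta_3,\dots,\theta_d)$, with $d\ge2$. The extra coordinates may control currents or weights, such as the ratio of excitation to inhibition. We sample $\theta$ from a density $\rho$ on a closed box $\Theta\subset(0,\infty)^d$, with $\rho$ bounded above and away from zero. Fix a closed box $\Theta^+\subset(0,\infty)^d$ that contains $\Theta$ in its interior, and let $a_0$ be the least value of $a$ on it.

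\medskip\noindent\textbf{Assumption A.} \emph{The function $\phi$ is positive and $C^2$. Every neuron with an outgoing synapse has $\tau_i\ge\tau>0$. For each $i$,
$\|\varepsilon_i\|+\|I_i\|+\|\mu_i\|+\sum_j\|w_{ij}\|\le W$,
where the norms are those of $C^2(\Theta^+)$.}\medskip

The connectivity is otherwise arbitrary, and $W$ need not be small.

\subsection{Recordings}

A trial lasts a time $T\ge1$, and we set $n=NT$. A \emph{recording} is any random variable $Y$, with values in a standard Borel space, whose conditional law given all the spikes in $[0,T]$ does not depend on $\theta$. Examples are the spikes of a subset of neurons, binned population counts, and noisy fluorescence traces. We write $q_\theta$ for the density of $Y$.

\subsection{A network with one hidden neuron}\label{sec:example}

For the lower bounds we use the nonlinearity of Ref.~\cite{CB},
\[
\phi(v)=\tfrac12\Big(v+\sqrt{v^2+1/2}\Big).
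\]
It is increasing and convex, and $\log\phi$ is concave on $v>0$.

Neuron $0$ receives no input, has dead time $\tau$, and otherwise fires at the constant rate $r=\phi(\varepsilon_0)$. Its spike train therefore carries no information about $\theta$ on its own. It makes a synapse of weight $w>0$ onto every neuron in $d$ populations of $M\ge2$ neurons each, so $N=dM+1$. These neurons have no dead time and no outgoing synapses. They have $\varepsilon_i=0$ and a common drive $\mu>0$. The currents into the populations are $I_1=0$, $I_2=I>0$, and $I_p=\theta_p$ for $p\ge3$. For $d=2$, only the two timescales are tuned. Assumption A holds uniformly in $M$ and $w\le1$.

\section{isKL embedding}\label{sec:iskl}

Let $\mathcal D(\theta,\theta')=n^{-1}\E_\theta\log(q_\theta/q_{\theta'})$, and let $J=\mathcal D+\mathcal D^\top$ be the symmetrized divergence per neuron and per unit time. We identify kernels with integral operators on $L^2(\rho)$. The MDS operator is
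\[
K=-\tfrac12\Pi J\Pi,
\]
where $\Pi$ subtracts the mean. Order its eigenvalues so that $|\Lambda_1|\ge|\Lambda_2|\ge\cdots$, and let $u_k$ be orthonormal eigenfunctions. The $k$th coordinate is $T_k=|\Lambda_k|^{1/2}u_k$. It has root-mean-square width $|\Lambda_k|^{1/2}$, and it is space-like or time-like according to the sign of $\Lambda_k$. Following Ref.~\cite{CB}, we measure effective dimension by
\[
PR=\frac{(\sum_k|\Lambda_k|)^2}{\sum_k\Lambda_k^2}.
\]

An \emph{isometric Minkowski embedding} is a pair of measurable maps $T^\pm:\Theta\to\ell^2$ such that
\[
J(\theta,\theta')=|T^+(\theta)-T^+(\theta')|^2-|T^-(\theta)-T^-(\theta')|^2
\]
for almost all pairs. Its total squared width is the sum of the variances of $T^+$ and $T^-$ under $\rho$. The next lemma adapts a known fact about squared metrics \cite{KST,LM}. Appendix \ref{app:upper} shows that its hypothesis holds under Assumption A.

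\begin{lemma}\label{lem:embed}
Suppose that $0\le J(\theta,\theta')\le C|\theta-\theta'|$. An isometric Minkowski embedding of finite total squared width exists if and only if $\sum_k|\Lambda_k|<\infty$. This sum is then the least possible total squared width.
\end{lemma}

\begin{proof}
Any such embedding expresses $K$ as a difference of two positive operators whose traces are the two variances. Hence $\sum_k|\Lambda_k|$ is at most its total squared width.

Conversely, write $K(\theta,\theta')=-J(\theta,\theta')/2+j(\theta)+j(\theta')$ with $j$ bounded. If the sum is finite, then $(T_k)\in L^2(\rho;\ell^2)$ and $K=\sum_k\operatorname{sgn}(\Lambda_k)\,T_k\otimes T_k$. Average both variables over a cube shrinking to $\theta$. Lebesgue differentiation gives $\sum_k\operatorname{sgn}(\Lambda_k)T_k(\theta)^2=2j(\theta)$ almost everywhere. Thus $J=\sum_k\operatorname{sgn}(\Lambda_k)(T_k(\theta)-T_k(\theta'))^2$ almost everywhere.
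\end{proof}

\section{Results}\label{sec:results}

Throughout, we set
\[
\alpha=\frac{d+3}{2d},\qquad
\Omega_d(n)=\begin{cases}1,&d=2,\\ 1+\log n,&d=3,\\ n^{(d-3)/4},&d\ge4.\end{cases}
\]

\subsection{Every recording obeys a power-law bound}

\begin{theorem}\label{thm:upper}
Under Assumption A, for every $N\ge1$, every $T\ge1$ and every recording,
\[
|\Lambda_k|\le Ck^{-\alpha}\quad(k\ge1),\qquad \sum_k|\Lambda_k|\le C\,\Omega_d(NT).
\]
The constant depends only on $d,\Theta,\Theta^+,\rho,\phi,\tau$ and $W$.
\end{theorem}

In particular, the exact distribution of any recording has an isometric Minkowski embedding. For the two timescales, its eigenvalues are $O(k^{-5/4})$. The proof rests on a one-sided bound. Averaging over unobserved spikes can add a large positive term to the Hessian of the log-likelihood, but no negative term. Only Lemma \ref{lem:reg} below uses the network structure, so the theorem holds for any statistical model that satisfies the conclusion of that lemma.

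\subsection{One hidden neuron attains the bound}

For the network of Sec.~\ref{sec:example}, define the resolution
\[
\delta_*=\frac1{\sqrt M}+\frac{\log M}{Mw}.
\]

\begin{theorem}\label{thm:lower}
There is $w_0>0$ such that the following holds for the network of Sec.~\ref{sec:example}, for all $0<w\le w_0$, $M\ge2$ and $T\ge1$.

If all spikes are recorded, then $|\Lambda_k|\le C\exp(-ck^{1/d})$.

If all spikes except those of neuron $0$ are recorded, then $|\Lambda_k|\le Cwk^{-\alpha}$ for $k\ge10d$, and:
\begin{enumerate}
\item[(a)] $|\Lambda_k|\ge cwk^{-\alpha}$ for $k\le c(\delta_*+w)^{-d}$.
\item[(b)] $|\Lambda_k|\ge c_Twk^{-\alpha}$ for $k\le c_T\delta_*^{-d}$.
\item[(c)] For each $\eta\in(0,1)$ there is $r_0>0$ such that, if $r\le r_0$, then $|\Lambda_k|\ge c_\eta wk^{-\alpha-\eta}$ for $k\le c_\eta\delta_*^{-d(1-\eta)}$.
\end{enumerate}
All constants are positive and independent of $M$, $w$ and $k$. Only $c_T$ depends on $T$.
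\end{theorem}

Part (a) covers weak synapses. At the scale $w=N^{-1/2}$ used in balanced networks, it gives
\[
|\Lambda_k|\asymp N^{-1/2}k^{-\alpha}\qquad\text{for }10d\le k\le c\big(\sqrt N/\log N\big)^d,
\]
for any fixed hidden firing rate and uniformly in the trial length.

Part (b) covers fixed $w$ and $T$. The power law then has an amplitude independent of $N$ and extends over $cN^{d/2}$ modes. The exponent in Theorem \ref{thm:upper} is therefore optimal for every $d\ge2$.

Part (c) shows that the effect at fixed $w$ is not a transient. If the hidden neuron fires sparsely, nearly the same exponent persists in arbitrarily long trials.

\subsection{Three parameters is critical}

\begin{corollary}\label{cor:PR}
\begin{enumerate}
\item[(i)] Under Assumption A, every recording with $\Lambda_1\ne0$ has $PR\le C\,\Omega_d(NT)^2/\Lambda_1^2$. If $d=2$, every pointwise limit of divergences $J$ that satisfy Assumption A with common constants has an isometric Minkowski embedding of finite total squared width.
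\item[(ii)] In the network of Sec.~\ref{sec:example}, fix $w\le w_0$ and $T$, and let $M\to\infty$. With all neurons recorded, $PR$ is finite and independent of $M$. With neuron $0$ hidden, $|\Lambda_1|\asymp1$ and
\[
PR\asymp\Omega_d(N)^2 .
\]
\item[(iii)] In that limit, with neuron $0$ hidden, $J$ converges uniformly. For $d\ge3$, the limiting divergence has no isometric Minkowski embedding of finite total squared width.
\end{enumerate}
\end{corollary}

\begin{proof}
The bound in (i) follows from Theorem \ref{thm:upper}. The divergences are uniformly bounded, so pointwise convergence gives Hilbert--Schmidt convergence and the eigenvalue bounds pass to the limit. For $d=2$ they are summable, and Lemma \ref{lem:embed} applies.

For (ii), Eq.~\eqref{eq:full} shows that the fully recorded $J$ depends on $M$ only through the factor $M/N$. With neuron $0$ hidden, the two theorems give $|\Lambda_1|\asymp1$ and $\sum_k\Lambda_k^2\asymp1$. Summing Theorem \ref{thm:lower}(b) over $k\le cN^{d/2}$ gives $\sum_k|\Lambda_k|\ge c\,\Omega_d(N)$, which matches Theorem \ref{thm:upper}.

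The convergence in (iii) follows from Eq.~\eqref{eq:split} and Lemma \ref{lem:G}(ii). The limit has $|\Lambda_k|\ge ck^{-\alpha}$ for all $k$, and $\alpha\le1$ when $d\ge3$. Now apply Lemma \ref{lem:embed}.
\end{proof}

\section{Discussion}\label{sec:discussion}

Whether a spiking network is a hyperribbon depends on what is recorded. Hiding a neuron can only decrease each pairwise divergence, yet it can greatly increase the number of coordinates needed to represent those divergences. The hierarchy that survives every recording is a power law, with an exponent fixed by the number of tuned parameters.

The results also bear on the extension of the isKL method proposed in Ref.~\cite{CB}. Under Assumption A, the embedding exists on path space for every finite network. For the two timescales, its total squared width is bounded independently of size and recording. With a third parameter this guarantee is lost, and no change of Minkowski frame restores it.

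\subsection*{Limitations}

Assumption A requires hard refractoriness in presynaptic neurons. It gives constants uniform in $N$ only when the total input weights stay bounded, which excludes the large-$N$ limit of densely connected balanced networks. The population-averaged voltages embedded in Ref.~\cite{CB} are not recordings in our sense, because the map from spikes to voltages depends on $\theta$.

The lower bounds concern one feedforward architecture, in which the hidden neuron contacts all the recorded neurons. They establish the worst case, and we do not prove that it is typical. The amplitude of the power law is proportional to $w$, so weak synapses need not produce a large participation ratio. Finally, we bound $|\Lambda_k|$ without separating the two signs.

\subsection*{Future directions}

The crease appears where the recorded activity changes from favoring a silent hidden neuron to favoring an active one. Such boundaries should also occur in recurrent networks, and it would be useful to identify when they produce the same exponent. The exact exponent at fixed $w$ in infinitely long trials also remains open.

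\appendix

\section{The upper bound for arbitrary recordings}\label{app:upper}

Because $\rho$ is bounded above and below, singular values on $L^2(\rho)$ and on $L^2(d\theta)$ agree up to constant factors. We use Lebesgue measure in the estimates. We write $\|\cdot\|_2$ for the $L^2$ norm, which for kernels is the Hilbert--Schmidt norm, and $\|\cdot\|_{\rm tr}$ for the trace norm. The distance from $K$ to the operators of rank at most $k$ is
\[
e_k=\Big(\sum_{j>k}\Lambda_j^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:reg}
Under Assumption A, the full spike trains have densities $e^{\ell_\theta}$ with respect to a common measure $\nu$, with $\ell_\theta$ of class $C^2$ in $\theta$. There is a function $H$ of the spike trains such that, for all $\theta\in\Theta^+$ and $z>0$,
\[
|\nabla\ell_\theta|+\|\nabla^2\ell_\theta\|\le H,\qquad \E_\theta e^{zH}\le e^{C_zn}.
\]
\end{lemma}

\begin{proof}
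Let $R_i(t)$ be the indicator that neuron $i$ is outside its dead time. Then
\[
\ell_\theta=\sum_i\Big[\int_0^T\log\phi(V_i)\,dn_i-\int_0^TR_i\,\phi(V_i)\,dt\Big].
\]
If the spikes of $s$ are at least $\tau$ apart, then $X_a^s$ and its first two $a$-derivatives are uniformly bounded. By Eq.~\eqref{eq:V}, so are $V_i$ and its first two $\theta$-derivatives. We can thus take $H=C(n+\mathcal N)$, where $\mathcal N$ is the total spike count. The rates are bounded, so $\mathcal N$ is stochastically dominated by a Poisson variable of mean $Cn$.
\end{proof}

Call a function $f$ \emph{$\beta$-regular} if it is $\beta$-Lipschitz and $f+\beta|\theta|^2/2$ is convex. Divide $\Theta$ into $m^d$ congruent boxes, and let $P_m$ be the orthogonal projection onto the functions that are affine on each box. Its rank is $(d+1)m^d$.

\begin{lemma}\label{lem:approx}
If $f$ is $\beta$-regular, then $\|f-P_mf\|_2\le C\beta m^{-3/2}$.
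\end{lemma}

\begin{proof}
By smoothing, we may assume that $f$ is $C^2$. On a box $Q$, let $\bar g$ be the mean of $\nabla f$. The $L^2$ and $L^1$ Poincar\'e inequalities give
\[
\int_Q|f-P_mf|^2\le\frac C{m^2}\int_Q|\nabla f-\bar g|^2
\le\frac{C\beta}{m^2}\int_Q|\nabla f-\bar g|
\le\frac{C\beta}{m^3}\int_Q\|\nabla^2f\|.
\]
Since $\nabla^2f\succeq-\beta$, we have $\|\nabla^2f\|\le\operatorname{tr}\nabla^2f+(d+1)\beta$. The divergence theorem bounds $\int_\Theta\operatorname{tr}\nabla^2f$ by $\beta|\partial\Theta|$. Now sum over $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Regularity of the recorded likelihood.} Fix $\theta$ and put
\[
u^\theta_Y(\theta')=\log\frac{q_{\theta'}(Y)}{q_\theta(Y)}=\log\E_\theta\big[e^{\ell_{\theta'}-\ell_\theta}\mid Y\big].
\]
Let $\langle\cdot\rangle$ denote conditional expectation given $Y$ under $\theta'$. Lemma \ref{lem:reg} justifies differentiating under the expectation, which gives the classical missing-information identities \cite{Louis}
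\[
\nabla u^\theta_Y=\langle\nabla\ell_{\theta'}\rangle,\qquad
\nabla^2u^\theta_Y=\langle\nabla^2\ell_{\theta'}\rangle+\operatorname{Cov}(\nabla\ell_{\theta'}\mid Y)\succeq-\langle H\rangle .
\]
Let $D$ be the diameter of $\Theta$, so that $|\ell_{\theta'}-\ell_\theta|\le DH$. By Jensen's inequality,
\[
\langle H\rangle\le\log\langle e^H\rangle
\le\log\E_\theta[e^{(1+D)H}\mid Y]+D\,\E_\theta[H\mid Y]
\le2\log\E_\theta[e^{(1+D)H}\mid Y]=:\bar H .
\]
The bound $\bar H$ does not depend on $\theta'$, so $u_Y^\theta$ is $\bar H$-regular. Since $\E_\theta e^{\bar H/2}\le e^{Cn}$, we have $\E_\theta\bar H^2\le Cn^2$. It follows that $-\mathcal D(\theta,\cdot)=n^{-1}\E_\theta u^\theta_Y$ is $C$-regular. It vanishes at $\theta$, so $J\le C|\theta-\theta'|$.

\emph{Eigenvalues.} Lemma \ref{lem:approx} gives
\begin{equation}\label{eq:tail}
\|\mathcal D(1-P_m)\|_2\le Cm^{-3/2}.
\end{equation}
Since $K=-\frac12\Pi(\mathcal D+\mathcal D^\top)\Pi$ and $\mathcal D$ is bounded, this yields $e_k\le Ck^{-3/2d}$ and $|\Lambda_1|\le C$. The first claim follows from $k\Lambda_{2k}^2\le e_k^2$.

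\emph{Trace norm.} Choose $m=2^j$ between $C_0\sqrt n$ and $2C_0\sqrt n$, with $C_0$ a large constant. The trace norm of a finite-rank operator is at most the square root of its rank times its Hilbert--Schmidt norm. Telescoping over dyadic meshes and using Eq.~\eqref{eq:tail}, we get
\[
\|\mathcal DP_m\|_{\rm tr}\le C\sum_{i=0}^j2^{i(d-3)/2}\le C\,\Omega_d(n).
\]

For the remainder, let $Q$ be one of the $m^d$ boxes, with center $\theta_Q$. For $\theta\in Q$ put $\mathcal L_\theta=e^{\ell_\theta-\ell_{\theta_Q}}$. If $C_0$ is large, then $|\theta-\theta_Q|^2\le1/n$ and $\theta^*=2\theta-\theta_Q\in\Theta^+$. The Hessian bound gives $2\ell_\theta-\ell_{\theta_Q}\le\ell_{\theta^*}+H/n$, and hence
\[
\E_{\theta_Q}\mathcal L_\theta^2=\int e^{2\ell_\theta-\ell_{\theta_Q}}d\nu
\le\E_{\theta^*}e^{H/n}\le(\E_{\theta^*}e^H)^{1/n}\le C .
\]
The operator $1-P_m$ annihilates constants. Therefore, on $Q\times\Theta$,
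\[
[\mathcal D(1-P_m)](\theta,\theta')=-\E_{\theta_Q}\big[\mathcal L_\theta\cdot n^{-1}\big((1-P_m)u_Y^{\theta_Q}\big)(\theta')\big].
\]
This factors the block through the $L^2$ space of the joint law of the spikes and $Y$ at $\theta_Q$. The first factor has Hilbert--Schmidt norm at most $Cm^{-d/2}$. By Lemma \ref{lem:approx} and $\E\bar H^2\le Cn^2$, the second has Hilbert--Schmidt norm at most $Cm^{-3/2}$. The block's trace norm is at most the product of these norms. Summing over the boxes gives $\|\mathcal D(1-P_m)\|_{\rm tr}\le Cm^{(d-3)/2}\le C\,\Omega_d(n)$.
\end{proof}

\section{The likelihood with one hidden neuron}\label{app:likelihood}

From now on we consider the network of Sec.~\ref{sec:example}, with $w\le1$. Constants are independent of $M,T,w,k$ and of the small parameter $\delta$ introduced below. Put
\[
v_p=\frac{I_p+b\mu}{a}>0,\qquad x_p=\phi(v_p),\qquad \lambda_p(t)=\phi\big(v_p+bwX_a^s(t)\big),
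\]
where $s$ is the spike train of neuron $0$. Given $s$, the pooled counts $Y_p$ of the populations are independent Poisson processes with intensities $M\lambda_p$. A train is \emph{admissible} if its spikes lie in $[0,T]$ and are at least $\tau$ apart. Primed quantities are evaluated at $\theta'$ and at an admissible train $s'$. We write $\E_{s'}$ for the average over $s'$ under the law of neuron $0$, which does not depend on the parameters.

\subsection{All neurons recorded}

In this case
\begin{equation}\label{eq:full}
J=\frac M{NT}\sum_p\int_0^T\E_s\big[(\lambda_p-\lambda_p')(\log\lambda_p-\log\lambda_p')\big]dt,\qquad\text{with }s'=s .
\end{equation}
The functions $\lambda_p$ and $\log\lambda_p$ are bounded and holomorphic in a complex neighborhood of $\Theta$ that does not depend on $s$, $t$ or $w$. The same is then true of $J$ in each argument. As in Ref.~\cite{Chebyshev}, truncate the Chebyshev expansion in $\theta'$ at degree $m$ in each coordinate. This gives rank $(m+1)^d$ and error $Ce^{-cm}$, which proves the first claim of Theorem \ref{thm:lower}.

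\subsection{Neuron 0 hidden}

Let $f_p=\log(\lambda_p'/x_p')\ge0$, and define
\begin{equation}\label{eq:G}
G(\theta,\theta')=\frac1{MT}\E_\theta\log\E_{s'}\exp\sum_p\Big[\int_0^Tf_p\,dY_p-M\int_0^T(\lambda_p'-x_p')\,dt\Big].
\end{equation}
The argument of the logarithm is the likelihood of the recording under $\theta'$, divided by its likelihood under $\theta'$ given a silent neuron $0$. With $\bar\lambda_p(\theta)=T^{-1}\E_s\int_0^T\lambda_p\,dt$, we therefore have
\begin{equation}\label{eq:split}
-\frac NM\mathcal D(\theta,\theta')=G(\theta,\theta')-G(\theta,\theta)+\sum_p\Big[\bar\lambda_p(\theta)\log\frac{x_p'}{x_p}-x_p'+x_p\Big].
\end{equation}
Functions of a single argument are removed by $\Pi$. Thus
\begin{equation}\label{eq:KS}
K=\frac M{2N}\Pi S\Pi+(\text{an operator of rank at most }2d),\qquad S=G+G^\top .
\end{equation}

Replacing $dY_p$ by its conditional mean turns the exponent in Eq.~\eqref{eq:G} into $MA$, where
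\begin{align*}
A(\theta,s;\theta',s')&=\int_0^Th_t\big(X_{a'}^{s'}(t)\big)\,dt,\\
h_t(X)&=\sum_p\Big[\lambda_p(t)\log\frac{\phi(v_p'+b'wX)}{x_p'}-\phi(v_p'+b'wX)+x_p'\Big].
\end{align*}
Set $\bar A=\max_{s'}A$ and $G_\infty=T^{-1}\E_s\bar A$. The maximum exists because the admissible trains form a finite union of compact sets.

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item[(i)] $G(\theta,\cdot)$ is $Cw$-regular.
\item[(ii)] $|G-G_\infty|\le Cw\delta_*$.
\item[(iii)] There is a kernel $\hat G$ with $|G-\hat G|\le Cw\log M/M$ that is $Cw$-regular in the coordinate $b$ of its first argument.
\end{enumerate}
\end{lemma}

\begin{proof}
By H\"older's inequality, the logarithm of an average of exponentials of $\beta$-regular functions is $\beta$-regular.

(i) The first two $\theta'$-derivatives of $f_p$ and of $\lambda_p'-x_p'$ are $O(w)$, uniformly in $s'$ and $t$. The exponent in Eq.~\eqref{eq:G} is therefore $Cw(MT+\sum_pY_p(T))$-regular for every $s'$. Take expectations.

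(iii) Cut $[0,T]$ into $\lfloor T\rfloor$ blocks with lengths between $1$ and $2$. On each block, the supremum and total variation of $f_p$ are at most $Cw$, uniformly in $s'$. For any path $Z$, integration by parts gives
\begin{equation}\label{eq:parts}
\Big|\int_0^Tf_p\,dZ\Big|\le Cw\sum_{\rm blocks}\osc Z,
\end{equation}
where $\osc$ is the oscillation on a block. The same bound holds with $f_p$ replaced by $f_p\,\partial_b^j\sqrt{\lambda_p}$, for $j=0,1,2$.

The Koml\'os--Major--Tusn\'ady theorem \cite{KMT} couples a unit-rate Poisson process $\mathcal P$ with a standard Brownian motion $B$ so that
\[
\E\sup_{u\le u_0}|\mathcal P(u)-u-B(u)|\le C\log(2+u_0).
\]
Given $s$, apply this after a time change to each block and each population. We obtain independent standard Brownian motions $B_p$ such that
\[
Y_p(t)-M\int_0^t\lambda_p\,du-\sqrt M\int_0^t\sqrt{\lambda_p}\,dB_p
\]
has expected oscillation at most $C\log M$ on each block. Define
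\[
\hat G=\frac1{MT}\E\log\E_{s'}\exp\Big[MA+\sqrt M\sum_p\int_0^Tf_p\sqrt{\lambda_p}\,dB_p\Big],
\]
where the integrals are defined pathwise, by parts. Eq.~\eqref{eq:parts} gives $|G-\hat G|\le Cw\log M/M$.

The joint law of $s$ and the $B_p$ does not depend on $\theta$. For every $s'$, the first two $b$-derivatives of the new exponent are bounded by $Cw(MT+\sqrt M\sum_{p,\,\rm blocks}\osc B_p)$. This bound has expectation at most $CwMT$, which proves (iii).

(ii) Dropping the Brownian term changes $\hat G$ by at most $Cw/\sqrt M$. It thus suffices to show that
\begin{equation}\label{eq:laplace}
M\bar A-CT\log M\le\log\E_{s'}e^{MA}\le M\bar A .
\end{equation}
The upper bound is clear. For the lower bound, let $t_1<\dots<t_l$ be a maximizing train, so that $l\le CT$. Delete each $t_j$ whose index is divisible by $M$. Also delete the spike after $T-\tau/M$, if there is one. Move each remaining $t_j$ to any point of
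\[
t_j+\frac{\tau}{M^2}\,(\bar j,\bar j+1),\qquad \bar j=j\bmod M .
\]
The resulting trains are admissible: the shifts increase along each undeleted run, and they are all at most $\tau/M$.

These changes alter $X_{a'}^{s'}$ by at most $CT/M$ in $L^1[0,T]$, so they lower $A$ by at most $CwT/M$. On admissible trains with $l'$ spikes, the law of neuron $0$ has density at least $r^{l'}e^{-rT}$. The trains just constructed therefore have total probability at least $e^{-rT}(r\tau/M^2)^{l'}\ge e^{-CT\log M}$. This proves Eq.~\eqref{eq:laplace}.
\end{proof}

Eq.~\eqref{eq:KS}, Lemma \ref{lem:G}(i) and Lemma \ref{lem:approx} give an approximation of $K$ with rank $2(d+1)m^d+2d$ and error $Cwm^{-3/2}$. Hence
\begin{equation}\label{eq:ekupper}
e_k\le Cwk^{-3/2d}\qquad(k\ge4d+2).
\end{equation}
It follows that $|\Lambda_k|\le Cwk^{-\alpha}$ for $k\ge10d$.

\section{The crease and the lower bound}\label{app:lower}

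\subsection{Where a hidden spike becomes favorable}

When $s$ is empty, $h_t$ is a function $h$ that does not depend on $t$. A single postulated spike at time $0$ then has score
\[
\psi_T(\theta,\theta')=\int_0^Th(e^{-a't})\,dt=\zeta(\theta')F(\theta,\theta'),\qquad F=x(\theta)\cdot y(\theta')-1,
\]
where
\[
\zeta=\sum_p\int_0^T\big[\phi(v_p'+b'we^{-a't})-x_p'\big]dt,\qquad
y_p=\frac1\zeta\int_0^T\log\frac{\phi(v_p'+b'we^{-a't})}{x_p'}\,dt .
\]
We allow $T=\infty$ in these definitions. For fixed $\theta'$, the score vanishes on a hyperplane in the rates $x$. The next lemma shows that these hyperplanes form a nondegenerate family.

\begin{lemma}\label{lem:geom}
There are positive constants $w_0,\delta_0,C_1$ and balls $U,U'$ with closures in the interior of $\Theta$ such that the following hold uniformly in $w\le w_0$ and $T\in[1,\infty]$. The maps $x$ on $U$ and $y$ on $U'$ are bi-Lipschitz, $|y|\asymp1$, and $\zeta\asymp w$. For $\delta\le\delta_0$, the set
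\[
E=\{(\theta,\theta')\in U\times U':\ -2\delta\le F\le-\delta\}
\]
has measure $|E|\asymp\delta$. Let $\theta_\pm$ be $\theta$ with $b$ replaced by $b\pm C_1\delta$. Then $\theta_\pm\in\Theta$ for $\theta\in U$, and $F(\theta_+,\theta')\ge\delta$ on $E$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto v$ is a diffeomorphism onto its image, since $v_2-v_1=I/a$ determines $a$, then $v_1$ determines $b$, and $v_p$ determines $\theta_p$. The same therefore holds for $\theta\mapsto x$.

In terms of $x=\phi(v)$, the logarithmic derivative of $\phi$ is $\Gamma(x)=8x/(8x^2+1)$. Its derivative $d\Gamma/dx$ is strictly negative when $v>0$. Apply $\Gamma$ componentwise to vectors, and let $z=b'\int_0^Te^{-a't}dt\asymp1$. Taylor expansion gives, in $C^1(\Theta)$ and uniformly in $T$,
\[
\zeta/w=z\,x'\cdot\Gamma(x')+O(w),\qquad y=y^0(x')+O(w),\qquad y^0(x)=\frac{\Gamma(x)}{x\cdot\Gamma(x)} .
\]

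We claim that $Dy^0$ is invertible. Suppose that $Dy^0(x)e=0$. Differentiating $x\cdot y^0(x)=1$ gives $e\cdot\Gamma(x)=0$. Moreover, $D\Gamma(x)e$ is parallel to $\Gamma(x)$. Hence
\[
0=e\cdot D\Gamma(x)e=\sum_p\frac{d\Gamma}{dx}(x_p)\,e_p^2,
\]
which forces $e=0$.

Take $U$ to be a small ball about an interior point of $\Theta$, and $U'$ a much smaller concentric ball. For small $w_0$, the derivative $Dy$ on $U'$ is close to a fixed invertible matrix. This gives the bi-Lipschitz property.

Finally, $\partial_bF=\sum_py_p\,\partial_bx_p\asymp1$. Since $x\cdot y^0(x)=1$, we can make $|F|$ as small as we wish on $U'\times U'$ by shrinking $U'$ and $w_0$. For each $\theta'\in U'$, every line in the $b$ direction through $U'$ then meets $\{-2\delta\le F\le-\delta\}$ in a segment of length $\asymp\delta$ inside $U$. The remaining claims follow.
\end{proof}

Write $\Delta f(\theta)=f(\theta_+)+f(\theta_-)-2f(\theta)$. On kernels, $\Delta$ acts on the first argument.

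\begin{lemma}\label{lem:crease}
After decreasing $\delta_0$, for every $\delta\le\delta_0$ we have $\Delta G_\infty\ge c\kappa w\delta$ on $E$, with each of the following values of $\kappa$:
\begin{enumerate}
\item[(a)] $\kappa=1$, provided that $\delta\ge C_2w$ for a large constant $C_2$;
\item[(b)] $\kappa=e^{-rT}/T$;
\item[(c)] $\kappa=\delta^\gamma$, where $\gamma=5r/a_0$.
\end{enumerate}
In (c), the set $E$ may be the one defined with $T=\infty$.
\end{lemma}

\begin{proof}
We use two convexity properties. First, $A$ is convex in $b$, because each $\lambda_p$ is convex in $b$ and multiplies a nonnegative logarithm. Thus $\Delta\bar A\ge0$ for every $s$. Second, $h_t$ is concave on $X\ge0$, with $h_t(0)=0$. Thus adding a spike to $s'$ increases $A$ by no more than adding the same spike to the empty train. Note also that $\bar A\ge0$, since the empty train has score $0$.

(a) On the bounded range of attainable $X$, Taylor expansion gives
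\[
h_t(X)=b'wX\big[(x'\cdot\Gamma(x'))\,F+O(w)\big],
\]
uniformly in $s$ and $t$. For large $C_2$ and $(\theta,\theta')\in E$, we have $h_t\le0$ at $\theta$, so $\bar A(\theta)=0$. At $\theta_+$ we have $h_t(X)\ge cw\delta X$. The train with spikes at $0,\tau,2\tau,\dots$ then gives $\bar A(\theta_+)\ge cw\delta T$.

(b) With probability $e^{-rT}$, the train $s$ is empty. A single spike at time $\sigma$ then has score $\int_0^{T-\sigma}h(e^{-a't})\,dt$. Since $h(X)/X$ is nonincreasing, the integrand changes sign at most once, from negative to positive. The score is therefore at most $\max(0,\psi_T)$, which is $0$ on $E$. By the second convexity property, $\bar A(\theta)=0$. On the other hand, $\bar A(\theta_+)\ge\psi_T(\theta_+,\theta')\ge cw\delta$. All other trains $s$ contribute $\Delta\bar A\ge0$.

(c) Let $L=a_0^{-1}\log(C_3/\delta)$, with $C_3$ large. For small $\delta_0$ we have $L\ge\tau$. Also $e^{-4rL}/L\ge c\delta^\gamma$. If $T<4L$, the claim follows from (b). Otherwise, define $E$ using $\psi_\infty$.

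Suppose that $[\sigma-L,\sigma+L]\subset[0,T]$ contains no spike of $s$ or $s'$. Adding $\sigma$ to $s'$ then changes $A$ by
\begin{equation}\label{eq:gain}
\psi_\infty+O(we^{-a_0L}).
\end{equation}
Indeed, $X_a^s$ and $X_{a'}^{s'}$ are $O(e^{-a_0L})$ on $[\sigma,\sigma+L]$. Later times contribute $O(we^{-a_0L})$ both to the change in $A$ and to $\psi_\infty$. For large $C_3$, the quantity \eqref{eq:gain} is negative at $\theta$ and at least $cw\delta$ at $\theta_+$.

Place $\lfloor T/4L\rfloor$ consecutive windows of length $4L$ in $[0,T]$. Call a window silent if $s$ has no spike in it. Let $s^*$ maximize $A$ at $\theta$. Then $s^*$ has no spike in the middle half of a silent window. By the second convexity property and Eq.~\eqref{eq:gain} for the empty train, removing such a spike would increase $A$.

We can therefore add a spike to $s^*$ at the center of each silent window, one at a time, and keep the train admissible. At $\theta_+$, each addition gains at least $cw\delta$. Use this enlarged train at $\theta_+$, and use $s^*$ at $\theta_-$. Since $A(\cdot,s;\theta',s^*)$ is convex in $b$, we obtain
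\[
\Delta\bar A\ge cw\delta\cdot\#\{\text{silent windows}\}.
\]
The intensity of neuron $0$ is at most $r$, so each window is silent with probability at least $e^{-4rL}$. The expected number of silent windows is thus at least $Te^{-4rL}/8L$, and (c) follows.
\end{proof}

\subsection{Low-rank kernels cannot follow the crease}

\begin{lemma}\label{lem:radon}
Every kernel $Z$ on $U\times U'$ of rank at most $k$ satisfies
\[
\Big|\iint_EZ\Big|\le C\delta k^{1/2d}\|Z\|_2 .
\]
\end{lemma}

\begin{proof}
We show that the singular values of the kernel $1_E$ satisfy
\begin{equation}\label{eq:sv}
\mathsf s_j\le C\delta j^{-(d-1)/2d}.
\end{equation}
Then $\sum_{j\le k}\mathsf s_j^2\le C\delta^2k^{1/d}$, and the lemma follows from von Neumann's trace inequality and Cauchy--Schwarz.

By Lemma \ref{lem:geom}, we may use $x$ and $y$ as variables and enlarge their ranges to a fixed cube and a fixed annulus. Let $\mathsf Rf(\omega,t)$ be the Radon transform, that is, the integral of $f$ over the hyperplane $x\cdot\omega=t$. For $y=\omega/t$ with $|\omega|=1$, the operator acts by
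\[
(1_Ef)(y)=t\int_{1-2\delta}^{1-\delta}\mathsf Rf(\omega,ut)\,du .
\]
The Fourier slice theorem \cite{Natterer} says that the Fourier transform of $\mathsf Rf(\omega,\cdot)$ is the restriction of $\hat f$ to the line through $\omega$. With Minkowski's inequality and Plancherel's theorem, this gives
\[
\|1_Ef\|_2^2\le C\delta^2\int|\hat f(\xi)|^2|\xi|^{1-d}\,d\xi .
\]
The right side is at most $C\delta^2\|f\|_2^2$, since $|\hat f|\le C\|f\|_2$ and $|\xi|^{1-d}$ is locally integrable.

Now divide the cube into $m^d$ equal cubes. Suppose that on each of them $f$ is orthogonal to the polynomials of degree less than $d$. This imposes $Cm^d$ linear conditions. Local polynomial approximation gives $|\int fg|\le Cm^{-d}\|f\|_2\|\nabla^dg\|_2$ for all Schwartz functions $g$. By duality,
\[
\int|\hat f|^2|\xi|^{-2d}\,d\xi\le Cm^{-2d}\|f\|_2^2 .
\]
H\"older's inequality then yields $\int|\hat f|^2|\xi|^{1-d}d\xi\le Cm^{1-d}\|f\|_2^2$. The min--max principle gives Eq.~\eqref{eq:sv}.
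\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(a)--(c)}

Take $\delta\le\delta_0$ and a value $\kappa\le1$ allowed by Lemma \ref{lem:crease}. Assume that, for a large constant $C_4$,
\begin{equation}\label{eq:range}
\kappa\delta\ge C_4(\delta_*+\delta^2).
\end{equation}
By Lemma \ref{lem:G}(i), $\Delta G^\top\ge-Cw\delta^2$. By Lemma \ref{lem:G}(ii), $\Delta G\ge\Delta G_\infty-Cw\delta_*$. Lemma \ref{lem:crease} therefore gives $\Delta S\ge c\kappa w\delta$ on $E$, and so
\begin{equation}\label{eq:test}
\iint_E\Delta S\ge c\kappa w\delta^2 .
\end{equation}

A $\beta$-regular function $f$ of one variable, on a bounded interval, has a second derivative of total mass at most $C\beta$. It thus satisfies $\int|\Delta f|\le C\beta\delta^2$. Also $|\Delta f|\le C\beta\delta$, so $\int|\Delta f|^2\le C\beta^2\delta^3$. Apply this to $G^\top$ and to $\hat G$. Since $\delta\ge M^{-1/2}$, we obtain
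\begin{equation}\label{eq:DS}
\|\Delta S\|_{L^2(U\times U')}\le Cw\delta^{3/2}+Cw\frac{\log M}M\le Cw\delta^{3/2}.
\end{equation}

By Eq.~\eqref{eq:KS}, the best rank-$k$ approximation of $K$ provides a kernel $Z$ of rank at most $k+2d+2$ with $\|S-Z\|_2\le Ce_k$. Taking second differences does not increase the rank, and $\|\Delta S-\Delta Z\|_{L^2(U\times U')}\le Ce_k$. In Eq.~\eqref{eq:test}, bound the contribution of $\Delta S-\Delta Z$ by Cauchy--Schwarz. Bound that of $\Delta Z$ by Lemma \ref{lem:radon} and Eq.~\eqref{eq:DS}. This gives
\[
c\kappa w\delta^2\le Ce_k\delta^{1/2}+C\delta k^{1/2d}\big(w\delta^{3/2}+e_k\big).
\]
For a small enough constant $c_1$, we conclude that
\begin{equation}\label{eq:eklower}
e_k\ge c\kappa w\delta^{3/2}\qquad\text{whenever }k^{1/d}\delta\le c_1\kappa^2 .
\end{equation}

In cases (a) and (b), $\kappa$ does not depend on $\delta$. Take $\delta=c_2k^{-1/d}$ with $c_2$ small. In case (b), $c_2$ and the constants that follow depend on $T$. Eq.~\eqref{eq:range} holds for $k\le c\delta_*^{-d}$, and the extra condition in (a) holds for $k\le cw^{-d}$. In the stated ranges we thus have $e_k\ge cwk^{-3/2d}$. By Eq.~\eqref{eq:ekupper}, a large constant multiple $k'$ of $k$ satisfies $e_{k'}^2\le e_k^2/2$. Therefore
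\begin{equation}\label{eq:extract}
k'\Lambda_k^2\ge e_k^2-e_{k'}^2\ge e_k^2/2,
\end{equation}
which gives $|\Lambda_k|\ge cwk^{-\alpha}$.

In case (c), suppose that $\gamma<1/2$ and take $\delta=c_2k^{-1/[d(1-2\gamma)]}$. Eq.~\eqref{eq:range} holds for $k\le c\delta_*^{-d(1-2\gamma)/(1+\gamma)}$. In this range, Eq.~\eqref{eq:eklower} gives
\[
e_k\ge cwk^{-\chi},\qquad \chi=\frac{3/2+\gamma}{d(1-2\gamma)} .
\]
By Eq.~\eqref{eq:ekupper}, Eq.~\eqref{eq:extract} now holds with $k'=\lceil Ck^{2\chi d/3}\rceil$. Hence $|\Lambda_k|\ge cwk^{-\chi(1+d/3)}$. As $r\to0$, we have $\gamma\to0$, so $\chi(1+d/3)\to\alpha$ and $(1-2\gamma)/(1+\gamma)\to1$. Choosing $r_0$ small in terms of $\eta$ completes the proof. \qed

\end{document}
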